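# THE LIMITS OF MOMENT BOUNDS ON THE SPECTRAL RADIUS OF LARGE STRUCTURED RANDOM MATRICES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf A_n=(\mathbf a_{ij}/\sqrt n)$ be a symmetric matrix with independent, centered, uniformly bounded entries $\mathbf a_{ij}$ of variance $\sigma_i\sigma_j$, where the $\sigma_i$ have a limiting distribution with positive mean. Preciado and Rahimian computed its limiting spectral moments and used them to bound its spectral radius. We find how accurate such bounds can be as $n\to\infty$. The first $2s$ moments and $\sup_i\sigma_i$ determine the limiting spectral radius up to the factor $1/\max_u(\cos u\sin su)$, and this factor is optimal for every $s$. We then remove the rank-one structure and use matrix-valued moments, taking the worst case over all dimensions. For arbitrary patterns of variances, the optimal factor is $1+\Theta(s^{-2})$. For centered Gaussian block matrices with correlated entries, it is $1+(\frac12+o(1))(\log\log s/s)^2$. Both rates are achieved by a block version of the semidefinite program of Preciado and Rahimian.

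## 1. Introduction

We write $\rho(A)$ for the spectral radius of a matrix, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. Random variables are set in boldface. Our starting point is the real symmetric ensemble $\mathbf A_n(\Psi)=(\mathbf a_{ij}/\sqrt n)_{i,j=1}^n$ of [17], attached to a positive sequence $\Psi=\{\sigma_i:i\in\mathbb N\}$, under the following conditions.

> **Assumption 1 (Entries).** The $\mathbf a_{ij}$, $i\le j$, are independent, centered, and bounded by a common constant $K$.
>
> **Assumption 2 (Rank one).** $\mathrm{Var}\{\mathbf a_{ij}\}=\sigma_i\sigma_j$. In particular, $\hat\sigma=\sup_i\sigma_i$ is finite.
>
> **Assumption 3 (Power means).** The limits $\Lambda_k=\lim_n\frac1n\sum_{i\le n}\sigma_i^k$ exist, and $\Lambda_1>0$.

In [17] it is also assumed that $\max_{i\le n}\sigma_i/\min_{i\le n}\sigma_i=O(\log n)$. Our bounds do not need this condition, and our rank-one examples satisfy it.

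### 1.1. Background and related work

Preciado and Rahimian [17] express the limiting spectral moments $m_{2k}$ of $\mathbf A_n(\Psi)$ through the $\Lambda_k$. From $m_2,\dots,m_{2s}$ they obtain bounds on the spectral radius by trace inequalities and by a Hankel semidefinite program (SDP) due to Lasserre [12]. They test these bounds numerically. We ask how far any method based on these moments can go.

For deterministic $n\times n$ positive semidefinite matrices, this question was studied by Anari, Oveis Gharan, Saberi and Srivastava [1]. When $\log n<s<n^{1-\varepsilon}$, the first $s$ traces determine the largest eigenvalue up to a relative error of order $(\log n/s)^2$, and no better. In our setting the error does not depend on the dimension.

For structured random matrices, the limiting spectral radius is the norm of a matrix-valued semicircular operator [2, 4, 8]. Lehner [13] gave a variational formula for this norm, and Kunisky [10] recast it as an SDP. Both use the entire covariance structure. The following bounds use less information.

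- The matrix-valued second moment determines the norm up to a factor $2$ [7].
- For independent entries, Erdős and Mühlbacher [5] improve the resulting upper bound by using norms of powers of the variance matrix.
- Haagerup-type inequalities compare the norm with high moments, as in Bordenave and Collins [3] and Bandeira, Cipolloni, Schröder and van Handel [2]; see also Parraud [16]. These inequalities lose a power of the degree. In the usual Chebyshev polynomial argument, that loss alone produces an error of order $(\log s/s)^2$.

We are not aware of earlier work that identifies the optimal error for $s\ge2$, or its order of magnitude, in any of the three classes considered here.

Several of our tools are classical. Section 2 uses a Bernstein–Szegő polynomial [18] and the duality between one-sided approximation and moment problems [9]. The halving argument in Lemma 4 is modeled on the logarithmic bound for triangular truncation [11]. The dyadic array in Lemma 6 is the known counterexample to the dimension-free vector Carleson embedding theorem; see Nazarov, Pisier, Treil and Volberg [15] and Goldberg [6]. Our contribution there is to turn it into two random matrix ensembles with equal moments.

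### 1.2. Main results

Under Assumptions 1–3, $\rho(\mathbf A_n(\Psi))$ converges almost surely to a constant $\rho_\Psi$ (Lemma 1). Define
$$\kappa_s=\Big(\max_{0\le u\le\pi/(2s)}\cos u\,\sin su\Big)^{-1}.\tag{1}$$

**Theorem 1.** (Rank-one patterns.) *For every $s\ge1$, the supremum of $\rho_\Psi/\rho_{\Psi'}$, over all pairs of ensembles that satisfy Assumptions 1–3 and have the same $\hat\sigma,m_2,\dots,m_{2s}$, equals $\kappa_s$. We have $\kappa_1=2$, $\kappa_2=3\sqrt3/4$, and $\kappa_s=1+\pi^2/(8s^2)+O(s^{-4})$.*

Without $\hat\sigma$, the supremum is infinite (Remark 1).

We need some further terminology for general ensembles. A *covariance map* is a map $\eta(Y)=\sum_{j=1}^rB_jYB_j$, where the $B_j$ are Hermitian $d\times d$ matrices, not all zero. Its *matrix moments* are given by $M_0=I$, $M_{2k+1}=0$ and
$$M_{2k}=\sum_{j=0}^{k-1}\eta(M_{2j})\,M_{2k-2-2j}.\tag{2}$$
Its *radius* is
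$$R(\eta)=\lim_{k\to\infty}\|M_{2k}\|^{1/(2k)}=\inf_{Z\succ0}\|Z^{-1}+\eta(Z)\|,\tag{3}$$
where the second equality is Lehner's formula [13, Corollary 1.5].

These quantities describe the block matrix $\mathbf X_n=\sum_jB_j\otimes\mathbf W_n^{(j)}$, where the $\mathbf W_n^{(j)}$ are independent normalized GUE matrices. Indeed, $\mathbb E\{\mathbf X_n^k\}=(M_k+o(1))\otimes I_n$, and $\rho(\mathbf X_n)\to R(\eta)$ almost surely [8, 14]. Moreover, $M_k=\int x^k\,d\mu$ for a positive matrix-valued measure $\mu$ on $[-R,R]$. By (2), the function $G(z)=\int(z-x)^{-1}d\mu(x)$ satisfies
$$G(z)^{-1}+\eta(G(z))=zI,\qquad z>R.\tag{4}$$

We call $\eta$ a *variance pattern* if $\eta(Y)$ is the diagonal matrix with entries $\sum_jV_{ij}Y_{jj}$, for a symmetric matrix $V$ with nonnegative entries. This case describes matrices with independent entries.

In general, a small set of rows can determine the radius while barely affecting the scalar moments, so the appropriate data are the matrices $M_k$. Let $\kappa_s^{\rm cor}$ be the supremum of $R(\eta)/R(\eta')$ over all $d$ and all pairs of covariance maps with the same $M_2,\dots,M_{2s}$. Let $\kappa_s^{\rm ind}$ be the same supremum over pairs of variance patterns. Finally, set
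$$\lambda_s(\eta)=\min\Big\{\lambda:\ \big[\lambda M_{j+k}-M_{j+k+1}\big]_{j,k=0}^s\succeq0\Big\}.\tag{5}$$
The constraint says that $\int(\lambda-x)\,p(x)^*d\mu(x)\,p(x)\ge0$ for all vector polynomials $p$ of degree at most $s$. Hence $\lambda_s\le R$. For $d=1$ and odd $s$, (5) reduces to the program in [17, Section 3.2].

**Theorem 2.** (General patterns and correlated entries.)

*(i) For all sufficiently large $s$,*
$$\frac1{\cos(\pi/(s+2))}\le\kappa_s^{\rm ind}\le1+\frac{100}{s^2}.$$

*(ii) As $s\to\infty$,*
$$\kappa_s^{\rm cor}=1+\Big(\frac12+o(1)\Big)\Big(\frac{\log\log s}{s}\Big)^2.$$

*In each class, the upper bound also holds for $\sup_\eta R(\eta)/\lambda_s(\eta)$.*

Section 2 proves Theorem 1. Sections 3 and 4 prove the upper and lower bounds in Theorem 2.

## 2. Proof of the rank-one result

### 2.1. Moments and the limiting spectral radius

Under Assumptions 1–3, the empirical distribution of $\sigma_1,\dots,\sigma_n$ converges to a probability measure $\theta$ on $[0,\hat\sigma]$. Put $d\nu_\Psi=x\,d\theta$, so that $\int x^j\,d\nu_\Psi=\Lambda_{j+1}$.

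By [17, Theorem 1], $m_2=\Lambda_1^2$, and for $k\ge2$ the difference $m_{2k}-2\Lambda_1^k\Lambda_k$ is a polynomial in $\Lambda_1,\dots,\Lambda_{k-1}$. This also follows from (2), without the growth condition. Thus, knowing $m_2,\dots,m_{2s}$ is the same as knowing the moments of $\nu_\Psi$ of orders $0,\dots,s-1$.

For a finite measure $\nu$ on $[0,\infty)$ and $w$ to the right of its support, let
$$f_\nu(w)=\int\frac{w^2}{w-x}\,d\nu(x).$$
This function is convex, because its integrand equals $w+x+x^2/(w-x)$. The next formula follows from known results, and we derive it in Appendix A.

**Lemma 1.** (Limiting spectral radius.) *Under Assumptions 1–3, $\rho(\mathbf A_n(\Psi))\to\rho_\Psi$ almost surely, where*
$$\rho_\Psi^2=\inf_{w>\hat\sigma}f_{\nu_\Psi}(w).\tag{6}$$

**Remark 1.** Take $\sigma_1=a>2$ and $\sigma_i=1$ for $i\ge2$. The limiting distribution is the semicircle law on $[-2,2]$, whereas (6) gives $\rho_\Psi=a/\sqrt{a-1}$. The inequality $\rho_\Psi\le\lim_sm_{2s}^{1/(2s)}$ stated in [17, Section 3.2] therefore needs an additional hypothesis.

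### 2.2. An extremal polynomial

**Lemma 2.** (Two-sided approximation.) *Let $0<u<\pi/(2s)$, $c=\cos^2u$ and $k(u)=1/(\cos u\sin su)$. There is a polynomial $p$ of degree at most $s-1$ such that*
$$\frac1{1-x}\le p(x)\le k(u)^2\frac{c^2}{c-x},\qquad0\le x<c.\tag{7}$$
*Moreover, there are points $c=x_0>x_1>\dots>x_s=0$ such that $p(x_j)$ equals the left side for even $j$ and the right side for odd $j$.*

*Proof.* Put $\alpha=\sin u$, $\beta=\cos u\cot su$ and $\gamma=k(u)^2c^2$. For $x=\cos^2t$ with $0\le t\le\pi/2$, define real functions $\mathcal C,\mathcal S$ by
$$\mathcal C+i\mathcal S=e^{ist}(\alpha\cos t+i\beta\sin t).$$
Since $\alpha^2=1-c$ and $\beta^2=\gamma-c$, we have
$$\mathcal C^2+\mathcal S^2=\gamma(1-x)-(c-x).$$
The function $\mathcal C$ is a combination of $\cos(s+1)t$ and $\cos(s-1)t$. Hence $\mathcal C^2$ is a polynomial in $x$ of degree $s+1$.

The argument of $\mathcal C+i\mathcal S$ increases strictly from $0$ to $(s+1)\pi/2$. At $t=u$ it equals $su+\arctan(\cot su)=\pi/2$. Let $x_j$ be the point at which it equals $(j+1)\pi/2$. Then $x_0=c$ and $x_s=0$. Also, $\mathcal C$ vanishes at $x_j$ for even $j$, and $\mathcal S$ vanishes there for odd $j$.

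The polynomial $\mathcal C^2+c-x$ vanishes at $x=1$ and at $x=c$. Thus
$$p(x)=\frac{\mathcal C^2+c-x}{(1-x)(c-x)}$$
is a polynomial of degree $s-1$, and
$$p-\frac1{1-x}=\frac{\mathcal C^2}{(1-x)(c-x)},\qquad\frac\gamma{c-x}-p=\frac{\mathcal S^2}{(1-x)(c-x)}.$$
These identities give all the claims. At $x_0$, we use that the zero of $\mathcal C^2$ is double. □

Let $u_*$ be a maximizer in (1). It is interior, so $k'(u_*)=0$, that is, $\cot su_*=s^{-1}\tan u_*$. This gives $u_*=\pi/(2s)+O(s^{-3})$ and the expansion of $\kappa_s$ in Theorem 1. For the rest of this section, $c$, $x_j$ and $p=\sum_jp_jx^j$ correspond to $u_*$.

Replace $x$ by $x/w$ in (7), multiply by $w$, and integrate against $\nu_\Psi$. For $w>\hat\sigma/c$ we obtain
$$f_{\nu_\Psi}(w)\le\sum_{j=0}^{s-1}p_j\Lambda_{j+1}w^{1-j}\le\kappa_s^2f_{\nu_\Psi}(cw).$$
By (6),
$$\rho_\Psi^2\le\inf_{w>\hat\sigma/c}\ \sum_{j=0}^{s-1}p_j\Lambda_{j+1}w^{1-j}\le\kappa_s^2\rho_\Psi^2.\tag{8}$$
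The middle term depends only on $\hat\sigma,m_2,\dots,m_{2s}$. This proves the upper bound in Theorem 1.

For example, $s=2$ gives $c=2/3$ and $p=1+3x$, so that
$$\tfrac89(\hat\sigma\Lambda_1+2\Lambda_2)\le\rho_\Psi^2\le\tfrac32(\hat\sigma\Lambda_1+2\Lambda_2).$$

### 2.3. Extremal sequences

Let $\omega_j=\prod_{l\ne j}(x_j-x_l)^{-1}$, which has sign $(-1)^j$. Define
$$\nu_+=\sum_{j\text{ even}}\omega_j\delta_{x_j},\qquad\nu_-=\sum_{j\text{ odd}}|\omega_j|\delta_{x_j},\qquad f_\pm=f_{\nu_\pm}.$$
A divided difference of order $s$ annihilates polynomials of degree less than $s$. Hence $\nu_+$ and $\nu_-$ have the same moments of orders $0,\dots,s-1$.

Apply (7) with an arbitrary $u\in(0,\pi/(2s))$, rescaled to the interval $[0,c]$. Integrate its left inequality against $\nu_+$ and its right inequality against $\nu_-$. This gives
$$k(u)^2f_-(c)-f_+(c/\cos^2u)\ge0.$$
By the equality cases in Lemma 2, the left side vanishes at $u=u_*$. Its derivative must vanish there too. Since $k'(u_*)=0$, it follows that $f_+'(1)=0$. Convexity now yields
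$$\inf_{w>c}f_+(w)=f_+(1)=\kappa_s^2f_-(c)\ge\kappa_s^2\inf_{w>c}f_-(w).\tag{9}$$

It remains to realize these measures by sequences. Translate $\nu_\pm$ to the right by $\varepsilon>0$, obtaining $\nu_\pm^\varepsilon$. For small $a>0$, both measures $a\,x^{-1}d\nu_\pm^\varepsilon$ have mass less than one. Complete them to probability measures $\theta_\pm$ by atoms at zero.

Choose sequences with values in the finite supports of $\theta_\pm$ and with limiting frequencies $\theta_\pm$. In both, replace a zero in position $i$ by $\varepsilon/\log(i+2)$, and set $\sigma_1=c+\varepsilon$. Call the results $\Psi_\pm$, and take entries $\pm\sqrt{\sigma_i\sigma_j}$ with independent uniform signs.

Both ensembles satisfy Assumptions 1–3 and the growth condition of [17]. They have $\hat\sigma=c+\varepsilon$ and $\nu_{\Psi_\pm}=a\nu_\pm^\varepsilon$, so they share $m_2,\dots,m_{2s}$. By (6),
$$\rho_{\Psi_\pm}^2=a\inf_{w>c}(1+\varepsilon/w)^2f_\pm(w).$$
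Thus (9) gives $\rho_{\Psi_+}/\rho_{\Psi_-}\ge\kappa_s/(1+\varepsilon/c)$. Letting $\varepsilon\to0$ completes the proof of Theorem 1. □

## 3. Bounds on the radius using the matrix moments

If $\eta$ and $\eta'$ share $M_2,\dots,M_{2s}$, then $R(\eta')\ge\lambda_s(\eta')=\lambda_s(\eta)$. It therefore suffices to bound $R(\eta)/\lambda_s(\eta)$. This ratio is invariant under scaling, so we assume that $R(\eta)=1-t$, with $t\in(0,1)$ to be chosen.

Write $\mu_v=v^*\mu v$. We seek a unit vector $v$ such that
$$\int_{\{1-x\le\alpha t\}}\frac{d\mu_v(x)}{(1-x)^2}\ge\delta\int\frac{d\mu_v(x)}{(1-x)^2}.\tag{10}$$
The two rates in Theorem 2 come from two different values of $\delta$.

### 3.1. Spectral mass near the edge

The first lemma is a version of the scalar Carleson testing inequality on a tree. We prove it directly from (3).

**Lemma 3.** (Variance patterns.) *For a variance pattern, (10) holds for some unit $v$ with $\alpha=8$ and $\delta=1/7$.*

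*Proof.* Let $g_i,u_i,w_i$ be the integrals of $(1-x)^{-1}$, $(1-x)^{-2}$, $(1-x)^{-3}$ against $\mu_{e_i}$. With entrywise operations, (4) and its first two derivatives at $z=1$ read
$$Vg=1-\frac1g,\qquad Vu=\frac u{g^2}-1,\qquad Vw=\frac w{g^2}-\frac{u^2}{g^3}.$$
Put $a=\min_iu_i/(4w_i)$ and $\phi=au+4a^2w$. Then $0\le\phi\le2au$, and
$$\frac1{g+\phi}+V(g+\phi)\le\frac1g-\frac\phi{g^2}+\frac{\phi^2}{g^3}+V(g+\phi)=1-a+\frac{\phi^2-4a^2u^2}{g^3}\le1-a.$$
By (3), $a\le t$. Hence $tw_i\ge u_i/4$ for some $i$.

Under the probability measure proportional to $(1-x)^{-2}d\mu_{e_i}$, the variable $t/(1-x)\in(0,1]$ thus has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. □

**Lemma 4.** (Arbitrary covariance maps.) *There is an absolute constant $c_0>0$ such that, for every covariance map, (10) holds for some unit $v$ with $\alpha=3$ and $\delta=c_0/\log^2(2/t)$.*

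*Proof.* We use the standard Fock space model [13, 14]. Let $\mathcal F=\bigoplus_{n\ge0}\mathcal F_n$, where $\mathcal F_n=\mathbb C^d\otimes(\mathbb C^r)^{\otimes n}$ is the $n$-th level. Set
$$L(v\otimes\omega)=\sum_jB_jv\otimes e_j\otimes\omega,\qquad X=L+L^*.$$
The spectrum of $X$ is symmetric, $\|X\|=R$, and $\mu$ is the spectral measure of $X$ compressed to $\mathcal F_0$. The compression $X_n$ of $X$ to $\mathcal F_{\ge n}$ is a direct sum of copies of $X$, with $\mathcal F_n$ as bottom level.

Let $Q_n=t(I-X_n)^{-1}$ on $\mathcal F_{\ge n}$, extended by zero. Then $0\preceq Q_n\preceq I$. Let $\chi_n$ be the spectral projection of $Q_n$ for $[1/3,1]$, and let $\Pi_n$ be the orthogonal projection onto $Q_n\mathcal F_n$. The number $\varepsilon=\|\Pi_n\chi_n\|$ does not depend on $n$, and
$$\varepsilon^2=\max_{0\ne v\in\mathcal F_0}\|\chi_0Q_0v\|^2/\|Q_0v\|^2.$$
So (10) holds with $\alpha=3$ and $\delta=\varepsilon^2$. We must bound $\varepsilon$ from below.

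*Step 1: almost orthogonal increments.* Let $g\in\mathcal F_{\ge n}$ satisfy $\Pi_ng=0$. Then $Q_ng$ has no component in $\mathcal F_n$, and so $(I-X)Q_ng=tg$. Projecting onto $\mathcal F_{\ge l}$ shows that $Q_lg=Q_ng$ for every $l\le n+1$. For these $l$,
$$\|(Q_l-Q_n)\chi_n\|=\|(Q_l-Q_n)\Pi_n\chi_n\|\le\varepsilon.$$

Fix a smooth, compactly supported $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[1/2,1]$. Put $\Phi_n=\varphi(Q_n)$. We have
$$e^{iyQ_l}-e^{iyQ_n}=i\int_0^ye^{i(y-y')Q_l}(Q_l-Q_n)e^{iy'Q_n}\,dy',$$
and $\chi_n$ commutes with $Q_n$. Fourier inversion gives $\|(\Phi_l-\Phi_n)\chi_n\|\le C\varepsilon$ for $l\le n+1$, where $C$ depends only on $\varphi$.

Since $\Phi_n=\chi_n\Phi_n$, we get $\|(\Phi_l-\Phi_{l'})\Phi_n\|\le2C\varepsilon$ for $l,l'\le n+1$. Consequently,
$$\|\Phi_n-\Phi_{n+1}\|^2\le4C\varepsilon,\qquad\|(\Phi_l-\Phi_{l'})(\Phi_{l'}-\Phi_n)\|\le4C\varepsilon\quad(l\le l'\le n).\tag{11}$$

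*Step 2: halving.* Let $D,D'$ be self-adjoint. The Gram matrix of the row $[D\ D']$ shows that $\|D^2+D'^2\|\le\max(\|D\|,\|D'\|)^2+\|DD'\|$. Hence
$$\|D+D'\|^2\le\max(\|D\|,\|D'\|)^2+3\|DD'\|.$$
Induction over dyadic intervals, using (11), yields
$$\|\Phi_0-\Phi_{2^J}\|^2\le4C\varepsilon(1+3J).\tag{12}$$

*Step 3: localization.* Take $J=\lceil\log_2(2/t)\rceil$ and $N=2^J$. For a residue class modulo $N$, delete from $X$ the coupling between levels $n$ and $n+1$ for all $n$ in that class. The result is a direct sum of copies of compressions of $X$ to at most $N$ initial levels. The average of these $N$ operators is $(1-1/N)X$.

There is thus a unit vector $f\in\mathcal F_{<N}$ with $\langle f,Xf\rangle\ge R-t/2$. By Markov's inequality, at least half of its spectral mass lies in $[R-t,R]$, where $t/(1-x)\ge1/2$. Therefore $\langle f,\Phi_0f\rangle\ge1/2$, while $\Phi_Nf=0$. Now (12) gives $\varepsilon\ge1/(16C(1+3J))$. □

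### 3.2. Convergence of the semidefinite hierarchy

**Lemma 5.** (A test polynomial.) *Suppose that (10) holds with $\alpha\ge1$ and $\alpha t=1-\cos(\pi/k)$, where $k\ge3$ is odd. Let $\ell\in\mathbb N$ and $\beta\ge\pi/k$ satisfy $\ell+3(k-1)/2\le s$ and $\cosh^2(\ell\beta)\ge\alpha^3/\delta$. Then*
$$\lambda_s\ge\lambda:=\cos(\pi/k)+1-\cosh\beta.$$

*Proof.* Define a polynomial $q$ of degree $(k-1)/2$ by $q(\cos2\phi)=\sin(k\phi)/(\sqrt2\sin\phi)$. On $[-1,1]$ we have $(1-x)q(x)^2\le1$, with equality at $\cos(\pi/k)$. All zeros of $q$ lie to the left of that point, so $q$ increases to its right. Hence $(1-x)q(x)^2\ge1/\alpha$ on $[1-\alpha t,1-t]$.

Let $p(x)=q(x)^3T_\ell(x+1-\lambda)$, where $T_\ell$ is the Chebyshev polynomial. Its degree is at most $s$. For $-1\le x\le\lambda$,
$$(x-\lambda)p(x)^2\ge-(1-x)^{-2}.$$
On $[1-\alpha t,1-t]$ we have $x-\lambda\ge\cosh\beta-1\ge1-x$, and so
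$$(x-\lambda)p(x)^2\ge\alpha^{-3}\cosh^2(\ell\beta)\,(1-x)^{-2}\ge\delta^{-1}(1-x)^{-2}.$$
Elsewhere on the support, $(x-\lambda)p^2\ge0$. By (10), $\int(x-\lambda)p^2\,d\mu_v\ge0$ and $\int p^2\,d\mu_v>0$. This proves the claim. □

*Proof of the upper bounds in Theorem 2.* In each case we choose $k$ first and normalize $R=1-t$ as in Lemma 5. Then $R/\lambda_s\le1/\lambda$.

For variance patterns, use Lemma 3. Let $k$ be the largest odd integer not exceeding $s/3$, and take $\ell=\lceil s/2\rceil$ and $\beta=10/s$. Since $\cosh^25>7\cdot8^3$, Lemma 5 applies for large $s$. It gives
$$1-\lambda=(50+9\pi^2/2+o(1))s^{-2},$$
and $50+9\pi^2/2<100$.

For general maps, use Lemma 4. Take an odd $k\sim s/\sqrt{\log\log s}$, and set $\ell=s-3(k-1)/2$ and $\beta=\ell^{-1}\log(2\sqrt{27/\delta})$. Here $\delta$ is of order $\log^{-2}s$. Thus $\beta\sim(\log\log s)/s$ and $\pi/k=o(\beta)$, which gives $1-\lambda=(\frac12+o(1))\beta^2$. □

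## 4. Ensembles with equal moments and different radii

### 4.1. Weighted forests

A *weighted forest* consists of a finite rooted forest, a finite-dimensional Hilbert space $\mathcal H_v$ at each vertex, and a map $L_w:\mathcal H_v\to\mathcal H_w$ for each child $w$ of $v$. Let $L$ be the operator on $\bigoplus_v\mathcal H_v$ with these blocks. We identify the forest with $F=L+L^*$, whose spectrum is symmetric.

Let $F_v$ be the compression of $F$ to $v$ and its descendants. Let $\mu^v$ be the spectral measure of $F_v$ compressed to $\mathcal H_v$, and put $\mu=\bigoplus_v\mu^v$. By the Schur complement formula, $G(z)=\int(z-x)^{-1}d\mu$ satisfies
$$G(z)^{-1}+L^*G(z)L=zI,\qquad|z|>\|F\|.\tag{13}$$
So the moments of $\mu$ obey (2) for the map $Y\mapsto L^*YL$ on block-diagonal matrices. We define $\lambda_s(F)$ by (5).

This map is not a covariance map, since it is not symmetric with respect to the trace. Appendix B removes this defect and proves the following.

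**Proposition 1.** (Realization.) *For every $s\ge1$ and every weighted forest $F\ne0$, we have $\kappa_s^{\rm cor}\ge\|F\|/\lambda_s(F)$. If all the $\mathcal H_v$ are one-dimensional, the same bound holds for $\kappa_s^{\rm ind}$.*

A path with $N>s$ vertices and unit weights, rooted at one end, has $\|F\|=2\cos(\pi/(N+1))$ and $\lambda_s(F)=2\cos(\pi/(s+2))$. Letting $N\to\infty$ proves the lower bound in Theorem 2(i).

For part (ii), we first build a tree with very little spectral mass near its edge. We then hide that mass from all polynomials of degree at most $s$.

### 4.2. A tree with little mass near the edge

**Lemma 6.** (A dyadic tree.) *There is an absolute constant $C_0$ such that, for all integers $N\ge2$ and all $\Gamma\ge N^3$, some weighted tree satisfies*
$$0<1-\|F\|\le\frac{C_0}{\Gamma\log^2N},\qquad\int\frac{d\mu}{(1-x)^3}\preceq120\,\Gamma\int\frac{d\mu}{(1-x)^2}.$$

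*Proof.* The vertices are the sign sequences $v$ of length $0\le|v|\le N$. A child is obtained by appending a sign, and $\mathcal H_v=\mathbb C^N$. For $|v|=n<N$, set
$$\phi_v=\sum_{j\le n}\frac{v_je_j}{n+1-j},\qquad a_v=\phi_v\phi_v^*+I/N.$$
For $|v|=N$, set $a_v=I/\Gamma$. In all cases $\|a_v\|\le3$.

For a block-diagonal $Y$, let $\Sigma_v(Y)=\sum_w2^{|v|-|w|}Y_w$, where $w$ runs over $v$ and its descendants. We claim that
$$\Sigma_v(a)\preceq12I.\tag{14}$$
Averaging $\phi_w\phi_w^*$ over the appended signs removes every off-diagonal entry that has an index larger than $|v|$. On the first $|v|$ coordinates, the sum over levels is, up to signs, the Gram matrix of a section of the Hilbert matrix $(1/(i+j+1))_{i,j\ge0}$. Its norm is at most $\pi^2$. The remaining diagonal entries are at most $\pi^2/6$. The multiples of the identity contribute at most $2$, which proves (14).

Let $S$ have blocks $S_w=2^{-1/2}a_w^{-1/2}a_v^{1/2}$, where $w$ is a child of $v$. Products along a path telescope. Thus $H(Y)=\sum_{k\ge0}S^{*k}YS^k$ has blocks
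$$H(Y)_v=a_v^{1/2}\,\Sigma_v(a^{-1/2}Ya^{-1/2})\,a_v^{1/2}.\tag{15}$$
Define the tree by $L=G^{-1/2}SG^{-1/2}$, where $G=I+S^*S$. Then
$$I-F=G^{-1/2}(I-S)^*(I-S)G^{-1/2}\succ0.\tag{16}$$
Also $G^{-1}+L^*GL=I$. Solving (13) from the leaves upward shows that $G=G(1)$.

*The integral inequality.* Let $u$ and $y$ be the integrals of $(1-x)^{-2}$ and $(1-x)^{-3}$ against $G^{-1/2}\mu\,G^{-1/2}$. Differentiating (13) twice at $z=1$ gives
$$u=G+S^*uS,\qquad y=u^2+S^*yS.$$
With $e=H(I)$, this means that $u=2e-I$ and $y=H(u^2)$.

By (15), $e=a^{1/2}(\Gamma I+b)a^{1/2}$ with $0\preceq b\preceq N^2I$. Hence $u\succeq e\succeq\Gamma a$. Since $u$ and $e$ commute, $u^2\preceq4e^2$, and therefore
$$a^{-1/2}u^2a^{-1/2}\preceq4(\Gamma I+b)a(\Gamma I+b)\preceq8\Gamma^2a+24N^4I.$$
Now (14) and (15) give
$$y\preceq\big(96\Gamma^2+24N^4(N+1)\big)a\preceq120\,\Gamma u.$$

*The norm.* Let $f$ be supported on the leaves, with $f_w=2^{-N/2}w\in\mathbb C^N$. Then $\|f\|^2=N$. For $|v|=n<N$, write $\bar v$ for $v$ padded with zeros. We have
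$$\big((I-S^*)^{-1}f\big)_v=2^{-n/2}\Gamma^{1/2}a_v^{1/2}\bar v,\qquad\phi_v^*\bar v\ge\log(n+1).$$
Using (16) and $G\succeq I$, we conclude that
$$\frac1{1-\|F\|}\ge\|(I-S^*)^{-1}\|^2\ge\frac\Gamma N\sum_{n=1}^N\log^2n\ge\frac{\Gamma\log^2N}{C_0}.\qquad\square$$

### 4.3. Hiding the edge

Let $s$ be large, and put
$$\tau=1/s,\qquad b=\log\log s-7\log\log\log s,\qquad z_0=2+b^2\tau^2.$$

**Lemma 7.** (A hidden edge.) *For all sufficiently large $s$, there is a weighted tree $\widetilde F$ with $\|\widetilde F\|\ge z_0-\tau^2$ and $\lambda_s(\widetilde F)\le2+\tau^2$.*

*Proof.* Apply Lemma 6 with $N=\lfloor\sqrt s\rfloor$ and $\Gamma=3C_0s^2/\log^2N$. Multiply all weights by $z_0\in[2,3]$. The resulting tree $F$ satisfies $z_0-\tau^2\le\|F\|<z_0$ and
$$\tau^2\int\frac{d\mu}{(z_0-x)^3}\preceq\varepsilon U,\qquad\text{where }U=\int\frac{d\mu}{(z_0-x)^2},\quad\varepsilon=O(\log^{-2}s).$$
For $x>2$ we have $z_0-x\le b^2\tau^2$. Since $b^2\varepsilon\to0$, it follows that
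$$\int_{\{x\le2\}}\frac{d\mu}{(z_0-x)^2}\succeq\frac U2,\qquad\mu((2,\infty))\preceq b^6\varepsilon\tau^4U.\tag{17}$$

Attach to each vertex $v$ a path of $s$ new vertices, each carrying a copy of $\mathcal H_v$. Give its edges the weights $\tau^{3/2}I,\sqrt2I,I,I,\dots$, starting from $v$. This defines $\widetilde F$, and $\|\widetilde F\|\ge\|F\|$.

We check the constraint in (5) for $\lambda=2+\tau^2$. The subtree at a new vertex has norm at most $2$, so only the old vertices need attention. Their moments of order at most $2s+1$ do not change if the attached paths are made infinite. Let $\tilde\mu$ be the measure at the old vertices after this extension.

An infinite path with weights $\sqrt2,1,1,\dots$ has Cauchy transform $(z^2-4)^{-1/2}$ at its root. By Schur complements, the Cauchy transform of $\tilde\mu$ is therefore $G(z-h(z))$, where $h(z)=\tau^3/\sqrt{z^2-4}$. Equivalently,
$$\tilde\mu=\int\nu_x\,d\mu(x),$$
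where $\nu_x$ is the probability measure with Cauchy transform $1/(z-h(z)-x)$.

Fix a vector polynomial $p$ of degree at most $s$. Define
$$f(\zeta)=\frac{\zeta^s(1-\zeta^2)}{(1+\tau-\zeta)^2}\,p(\zeta+\zeta^{-1})=\sum_{k\ge0}f_k\zeta^k,\qquad E=\sum_{k\ge0}f_k^*Uf_k.$$
The function $f$ is analytic near the closed unit disc. We compare the positive and negative parts of $\int(\lambda-y)\,p^*d\tilde\mu\,p$ with $E$.

*The positive part.* Write $y=2\cos\theta$ and $\zeta=e^{i\theta}$, with $0<\theta<\pi$. Put $\omega=\lambda-y=\tau^2+|1-\zeta|^2$. The boundary value of $h$ is purely imaginary, with $|h|=\tau^3/|1-\zeta^2|$. By Stieltjes inversion,
$$d\nu_x=\frac{\tau^3}\pi\,\frac{d\theta}{(y-x)^2+|h|^2}\qquad\text{on }(-2,2).$$
For $x\le2$ we have $z_0-x\ge\tau^2$, and
$$|y-x|\le|1-\zeta|^2+(z_0-x)\le(z_0-x)\,\omega/\tau^2.$$
Since $|1-\zeta^2|^2\omega^2+\tau^6\le4\omega^3$, this gives
$$(y-x)^2+|h|^2\le\frac{(z_0-x)^2}{\tau^4}\big(\omega^2+|h|^2\big)\le\frac{4(z_0-x)^2\omega^3}{\tau^4|1-\zeta^2|^2}.$$
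Now use (17), the inequality $\omega\le|1+\tau-\zeta|^2$, and Parseval's identity. As $f^*Uf$ is even in $\theta$, we obtain
$$\int_{\{y\le\lambda\}}(\lambda-y)\,p^*d\tilde\mu\,p\ge\frac{\tau^7}{8\pi}\int_0^\pi f(e^{i\theta})^*Uf(e^{i\theta})\,d\theta=\frac{\tau^7E}8.\tag{18}$$

*The negative part.* Above $\lambda$, the measure $\nu_x$ can only have an atom at a solution of $y-h(y)=x$. In that range $0<h(y)<\tau^2/2$. Such an atom therefore requires $x>2$, and it lies in $\mathcal I=(\lambda,z_0+\tau^2)$. By (17),
$$\tilde\mu((\lambda,\infty))=\tilde\mu(\mathcal I)\preceq b^6\varepsilon\tau^4U.$$

For $y\in\mathcal I$, write $y=\zeta+\zeta^{-1}$ with $0<\zeta<1$. We have $\log^2\zeta\le y-2$ and $(1-\zeta)^2=\zeta(y-2)$. Hence
$$\zeta^{-s}\le e^{b+1},\qquad\tau/2\le1-\zeta\le(b+1)\tau.$$
So $p(y)$ equals $f(\zeta)$ times a scalar of modulus at most $2e^{b+1}(b+2)^2\tau$. The triangle inequality in $L^2(\tilde\mu)$, followed by Cauchy–Schwarz, gives
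$$\int_{\mathcal I}f^*d\tilde\mu\,f\le b^6\varepsilon\tau^4\Big(\sum_k(1-\tau/2)^k(f_k^*Uf_k)^{1/2}\Big)^2\le2b^6\varepsilon\tau^3E.$$
Since $y-\lambda\le b^2\tau^2$ on $\mathcal I$, we obtain
$$\int_{\mathcal I}(y-\lambda)\,p^*d\tilde\mu\,p\le C\,b^{12}e^{2b}\varepsilon\,\tau^7E\tag{19}$$
with an absolute constant $C$.

Our choice of $b$ makes $b^{12}e^{2b}\varepsilon=O((\log\log s)^{-2})$. For large $s$, (18) therefore dominates (19) for every $p$. Thus $\lambda_s(\widetilde F)\le\lambda$. □

Proposition 1 and Lemma 7 give
$$\kappa_s^{\rm cor}\ge\frac{2+(b^2-1)s^{-2}}{2+s^{-2}}=1+\Big(\frac12-o(1)\Big)\Big(\frac{\log\log s}s\Big)^2.$$
This completes the proof of Theorem 2. □

## 5. Conclusions

Under Assumptions 1–3, the estimate (8) has the best possible worst-case ratio among all bounds on the limiting spectral radius that use $\hat\sigma$ and the first $2s$ spectral moments. With matrix moments, the program (5) has the optimal order of error for arbitrary variance patterns. For correlated Gaussian block matrices, it has the optimal order and the optimal leading constant. Correlations cost a factor of order $(\log\log s)^2$, and no method using the same moments avoids this cost uniformly in the dimension.

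We have not determined the leading constant for variance patterns. Theorem 2 places all limit points of $s^2(\kappa_s^{\rm ind}-1)$ in $[\pi^2/2,100]$. The examples for Theorem 2 have very large dimension, which we have not tried to minimize.

## Appendix A. The limiting spectral radius of the rank-one ensemble

We use the following special case of [2, Theorems 2.2 and 2.4], the second of which is due to Brailovskaya and van Handel [4]. Let $\mathbf A$ be an $n\times n$ real symmetric matrix whose entries on and above the diagonal are independent, centered, and bounded by $K/\sqrt n$. Put $\eta(Y)=\mathbb E\{\mathbf AY\mathbf A\}$. Then, with probability $1-O(n^{-2})$,
$$|\rho(\mathbf A)-R(\eta)|\le CKn^{-1/6}\log n.$$
By the Borel–Cantelli lemma, it suffices to find the limit of the radii $R_n$ associated with $\mathbf A_n(\Psi)$.

The moments (2) are diagonal, and they coincide with those of the variance pattern $V_{ij}=\sigma_i\sigma_j/n$. For a variance pattern, the infimum in (3) can be restricted to diagonal $Z$, because $(Z^{-1})_{ii}\ge1/Z_{ii}$. Therefore
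$$R_n=\inf_{g>0}\max_i\,(1/g_i+\sigma_iu),\qquad u=\frac1n\sum_j\sigma_jg_j.$$

Put $\hat\sigma_n=\max_{i\le n}\sigma_i$ and $f_n(w)=\frac1n\sum_i\sigma_iw^2/(w-\sigma_i)$. Given $g$, let $z$ be the maximum above and let $w=z/u$. Then $w>\hat\sigma_n$ and $g_i\ge1/(u(w-\sigma_i))$. Summing against $\sigma_i/n$ gives $z^2\ge f_n(w)$. Conversely, for any $w>\hat\sigma_n$, equality is achieved by $u=\sqrt{f_n(w)}/w$ and $g_i=1/(u(w-\sigma_i))$. Hence
$$R_n^2=\inf_{w>\hat\sigma_n}f_n(w).$$

For every $a>1$, we have $f_n/f_{\nu_\Psi}\to1$ uniformly on $[a\hat\sigma,\infty)$. This follows by expanding $f_n(w)/w$ in powers of $1/w$ and using $\Lambda_1>0$. So $\limsup R_n^2$ is at most the right side of (6).

In the other direction, $f_n(a^2w)\le a^2f_n(w)$ for $w>\hat\sigma_n$. For large $n$, this gives $R_n^2\ge a^{-2}\inf_{w\ge a\hat\sigma}f_n(w)$. Letting $n\to\infty$ and then $a\downarrow1$ proves Lemma 1. □

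## Appendix B. From weighted forests to covariance maps

We prove Proposition 1. Put $\lambda=\lambda_s(F)>0$. For a completely positive map on a finite-dimensional matrix $*$-algebra, define its moments by (2) and its radius by the infimum in (3), taken within that algebra. Induction in (2) gives the following criterion.

> $(\ast)$ Two maps have the same $M_2,\dots,M_{2s}$ if and only if they agree on the moments $M_0,M_2,\dots,M_{2s-2}$ of one of them.

**Two forests with equal moments.** Let $J_v$ be the compression of $F_v$ to $\mathrm{span}\{F_v^j\mathcal H_v:0\le j\le s\}$. Successive orthogonalization makes $J_v$ block tridiagonal, and its diagonal blocks vanish by parity. Thus $J_v$ is a weighted path rooted at $v$. Its moments at the root agree with those of $\mu^v$ through order $2s$, and $\max_v\|J_v\|=\lambda$.

Let $F'$ be the disjoint union of these paths. Obtain $F''$ from $F'$ by deleting the first edge of each path and restoring the edges of $F$. The two forests have the same vertices and the same moments through order $2s$. Moreover, $\|F''\|\ge\|F\|$ and $\|F'\|=\lambda$. Number the vertices $1,\dots,q$, old vertices first, so that parents precede children in both forests.

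Let $\mathcal B=\bigoplus_v\mathrm{End}(\mathcal H_v)\oplus\mathbb C^s$. On the vertex blocks, let $\xi$ and $\xi'$ be the maps $Y\mapsto L^*YL$ of $F''$ and $F'$, respectively. On $\mathbb C^s$, let both multiply the coordinates by distinct numbers $c_1,\dots,c_s\in(0,\lambda^2/4]$. The two maps have the same moments through order $2s$, and
$$R(\xi)\ge\|F\|,\qquad R(\xi')\le\lambda.\tag{20}$$
The first inequality follows from $Z^{-1}+L^*ZL\succeq L+L^*$. The second follows from (13) and $2\sqrt{c_i}\le\lambda$.

**Making the maps symmetric.** Embed $\mathcal B$ in a full matrix algebra by repeating block $v$ exactly $n^v$ times and each extra coordinate $n^{q+1}$ times. Let $\mathrm{tr}_n$ be the normalized trace. As $n\to\infty$, it converges on $\mathcal B$ to the average of the $s$ extra coordinates.

An edge from $v$ to $w$ contributes the map $Y\mapsto L_w^*Y_wL_w$, with values in block $v$. Its adjoint for $\mathrm{tr}_n$ is $Y\mapsto n^{v-w}L_wY_vL_w^*$, with values in block $w$. This adjoint is completely positive, and it is $O(1/n)$ because $v<w$. Adding all these adjoints gives symmetric completely positive maps $\xi_n\to\xi$ and $\xi_n'\to\xi'$.

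**Restoring exact equality of the moments.** Put $D=\xi_n-\xi_n'$ and $N_j=M_{2j}(\xi_n)$ for $0\le j<s$. By $(\ast)$, $D(N_j)\to0$.

The $i$-th extra coordinate of $N_j$ is $c_i^j$ times the $j$-th Catalan number. By the Vandermonde determinant, the Gram matrix $\mathrm{tr}_n(N_jN_k)$ has a nonsingular limit. So the dual basis $N_j^\vee$ of the span of the $N_j$ stays bounded.

Let $P$ be the $\mathrm{tr}_n$-orthogonal projection onto this span, and set $\Delta=DP+PD-PDP$. This map is symmetric and satisfies $\Delta P=DP$. Explicitly,
$$\begin{aligned}\Delta(Y)={}&\sum_j\Big(D(N_j)\,\mathrm{tr}_n(N_j^\vee Y)+N_j^\vee\,\mathrm{tr}_n(D(N_j)Y)\Big)\\&-\sum_{j,k}N_j^\vee\,\mathrm{tr}_n(N_jD(N_k))\,\mathrm{tr}_n(N_k^\vee Y).\end{aligned}$$
Thus $\Delta(Y)=\sum_ia_i\,\mathrm{tr}_n(b_iY)$ with Hermitian $a_i,b_i\in\mathcal B$, and $\gamma_n:=\sum_i\|a_i\|\|b_i\|\to0$. Define
$$\eta_n=\xi_n+\gamma_n\mathrm{tr}_n(\cdot)I,\qquad\eta_n'=\xi_n'+\Delta+\gamma_n\mathrm{tr}_n(\cdot)I.$$
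Both maps are symmetric. They are also completely positive, because for Hermitian contractions $a,b$,
$$\mathrm{tr}_n(Y)I+a\,\mathrm{tr}_n(bY)=\frac12\sum_\pm(I\pm a)\,\mathrm{tr}_n((I\pm b)Y).$$

The maps $\eta_n$ and $\eta_n'$ agree on the range of $P$. Equation (4), read as an identity of formal series in $1/z$, gives
$$G_{\eta_n}(z)=G_{\xi_n}\big(z-\gamma_n\mathrm{tr}_nG_{\eta_n}(z)\big).$$
Hence, for $j<s$, the moment $M_{2j}(\eta_n)$ is a linear combination of $N_0,\dots,N_j$. By $(\ast)$, $\eta_n$ and $\eta_n'$ have exactly the same $M_2,\dots,M_{2s}$.

The map $\eta_n-\xi$ is positive, and $\eta_n'\to\xi'$ on the fixed algebra $\mathcal B$. By (3) and (20),
$$R(\eta_n)\ge\|F\|,\qquad\limsup_nR(\eta_n')\le\lambda.$$

**Passing to the full matrix algebra.** Precompose both maps with the trace-preserving conditional expectation $\mathcal E$ onto $\mathcal B$. The moments do not change. Neither do the radii, since $\mathcal E$ is a contraction and $\mathcal E(Z^{-1})\succeq\mathcal E(Z)^{-1}$.

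Every symmetric completely positive map is a covariance map. Indeed, if it equals $\sum_jC_j^*YC_j$, then by symmetry it equals $\frac12\sum_j(C_j^*YC_j+C_jYC_j^*)$. This is the covariance map generated by the Hermitian matrices $(C_j+C_j^*)/2$ and $(C_j-C_j^*)/(2i)$.

Finally, if all the $\mathcal H_v$ are one-dimensional, then $\mathcal B$ consists of diagonal matrices, and both maps are variance patterns. Letting $n\to\infty$ proves Proposition 1. □
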